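# A SHORT CONVERGENCE PROOF FOR TWO PROJECTION ALGORITHMS FOR VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho proved that two inertial shrinking projection algorithms for solvable pseudomonotone variational inequalities in real Hilbert spaces converge strongly to the solution nearest to the starting point. We give a short, self-contained proof of both theorems that makes no use of the weak topology. It removes the assumption of sequential weak continuity. For the self-adaptive algorithm, it suffices that the operator be Lipschitz continuous, or that it be continuous and the permitted step size increments be summable. For the Armijo-type algorithm, continuity suffices. An example shows that these conditions are strictly weaker than the original ones.

2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

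*Key words and phrases.* Variational inequality, shrinking projection method, subgradient extragradient method, pseudomonotone mapping, strong convergence.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. We consider the variational inequality problem

$$\text{find } x^*\in\mathcal C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0,\quad\forall x\in\mathcal C, \tag{VIP}$$

and write $\mathrm{VI}(\mathcal C,M)$ for its solution set. Korpelevich's extragradient method [5] projects onto $\mathcal C$ twice per iteration. Censor, Gibali and Reich [2] replaced the second projection by one onto a half-space. Tan and Cho [11] combined a variant of that step with inertia and with the shrinking projection method of Takahashi, Takeuchi and Kubota [9]. Their main theorem [11, Theorem 3.4] gives strong convergence with self-adaptive step sizes when (VIP) is solvable and $M$ is pseudomonotone, Lipschitz continuous, and sequentially weakly continuous on $\mathcal C$. Its companion [11, Theorem 3.7] uses a line search and replaces Lipschitz continuity by uniform continuity.

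The proofs in [11], which are the only proofs of these theorems known to us, pass through weak cluster points. For the main theorem, the step sizes are first shown to converge, following Liu and Yang [6], and several residuals are shown to vanish. Weak cluster points are then identified as solutions by quoting [10, Lemma 3.3], or [1, Lemma 3.2] for the companion theorem. This is the delicate step for pseudomonotone operators; see Vuong [14]. Finally, a lemma of Martinez-Yanes and Xu [7] yields convergence in norm.

For other shrinking projection schemes it is well known that one can prove norm convergence first and identify the limit afterwards. Kimura and Takahashi [4] did so for fixed point problems, using Mosco convergence and a theorem of Tsukada [13]. A direct Cauchy argument appears, for example, in [8]. We borrow this order of argument. Two recent works on different algorithms are also related. Dinh, Thanh, Tuyen and Chen [3] obtained strong convergence for equilibrium problems without joint weak continuity. Wang, Liu and Yang [15] analyzed self-adaptive step sizes for uniformly continuous operators.

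Besides reversing the order of the argument in [11], we simplify it in three ways.

- We insert the limit itself into the inequality that defines the shrinking sets. This bounds the only residual we need in one line.
- We need that bound only along a subsequence. A positive lower bound on the step sizes therefore replaces the lemma on their convergence.
- We derive the basic descent inequality by one computation for all values of the parameter $\beta$, without cases.

Only elementary properties of the metric projection are quoted without proof. Section 2 lists them and proves two short lemmas. Section 3 contains the convergence theorems, Section 4 gives an example, and Section 5 concludes.

## 2. Preliminaries

The arrow $\to$ denotes convergence in norm. The metric projection $P_K$ onto a nonempty closed convex set $K\subset\mathcal H$ is nonexpansive. For $x\in\mathcal H$ and $w\in K$,

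$$w=P_K(x)\iff\langle x-w,p-w\rangle\le0,\quad\forall p\in K. \tag{2.1}$$

Expanding a square, one obtains

$$\|p-P_K(x)\|^2\le\|p-x\|^2-\|P_K(x)-x\|^2,\quad\forall p\in K. \tag{2.2}$$

The mapping $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in\mathcal H$.

Both of the following lemmas are standard. We include their proofs.

**Lemma 2.1.** *Let $\{K_n\}$ be a decreasing sequence of closed convex subsets of $\mathcal H$ with nonempty intersection $K$. Then $P_{K_n}(x)\to P_K(x)$ for every $x\in\mathcal H$.*

*Proof.* Put $v_n=P_{K_n}(x)$ and $d_n=\|v_n-x\|\le\operatorname{dist}(x,K)$. For $m\ge n$ we have $v_m\in K_n$, so (2.2) gives $\|v_m-v_n\|^2\le d_m^2-d_n^2$. Thus $\{d_n\}$ is nondecreasing and bounded, and $\{v_n\}$ is Cauchy. Its limit lies in every $K_n$ and is within $\operatorname{dist}(x,K)$ of $x$, so it equals $P_K(x)$. □

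**Lemma 2.2.** *Let $M$ be continuous, $s_k>0$ and $w_k=P_{\mathcal C}(v_k-s_kMv_k)$. If $v_k\to v$, $w_k\to v$ and $(v_k-w_k)/s_k\to0$, then $v\in\mathrm{VI}(\mathcal C,M)$.*

*Proof.* Since $\mathcal C$ is closed, $v\in\mathcal C$. For $x\in\mathcal C$, (2.1) gives $\langle Mv_k,x-w_k\rangle\ge\langle (v_k-w_k)/s_k,\,x-w_k\rangle$. Let $k\to\infty$. □

## 3. Main results

For the first algorithm we use the following conditions.

- **(C1)** The set $\mathcal C$ is closed and convex, and $\mathrm{VI}(\mathcal C,M)\neq\emptyset$.
- **(C2)** The mapping $M$ is pseudomonotone and $L$-Lipschitz continuous on $\mathcal H$.

As in [11], fix $\mu\in(0,1)$, $\beta\in(1/(2-\mu),1/\mu)$ and a bounded real sequence $\{\theta_n\}$. The restriction on $\beta$ says exactly that

$$\kappa:=1-\Big|1-\frac1\beta\Big|>\mu.$$

---

**Algorithm 3.1** (self-adaptive step sizes [11])

**Initialization:** Choose $x_0,x_1\in\mathcal H$, $\lambda_1>0$ and numbers $\xi_n\ge0$. Put $\mathcal C_1=\mathcal H$. For $n=1,2,\dots$ perform the following steps.

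*Step 1.* Put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Put $y_n=P_{\mathcal C}(u_n-\beta\lambda_nMu_n)$ and $z_n=P_{\mathcal T_n}(u_n-\lambda_nMy_n)$, where

$$\mathcal T_n=\{x\in\mathcal H:\langle u_n-\beta\lambda_nMu_n-y_n,x-y_n\rangle\le0\}.$$

Write $D_n=\|u_n-y_n\|^2+\|z_n-y_n\|^2$ and $E_n=2\langle Mu_n-My_n,z_n-y_n\rangle$.

*Step 3.* Put

$$\lambda_{n+1}=\begin{cases}\min\{\mu D_n/E_n,\ \lambda_n+\xi_n\},&\text{if }E_n>0,\\ \lambda_n+\xi_n,&\text{otherwise,}\end{cases}\qquad \mu_n=\frac{\mu\lambda_n}{\lambda_{n+1}}. \tag{3.1}$$

*Step 4.* Put $x_{n+1}=P_{\mathcal C_{n+1}}(x_0)$, where $\mathcal C_{n+1}$ is the set of $p\in\mathcal C_n$ satisfying

$$\|z_n-p\|^2\le\|u_n-p\|^2-(\kappa-\mu_n)D_n. \tag{3.2}$$

---

Since $\kappa=2-1/\beta$ for $\beta\le1$ and $\kappa=1/\beta$ for $\beta>1$, the coefficient $\kappa-\mu_n$ is the number $\beta^\dagger$ of [11]. The original algorithm also requires $\sum\xi_n<\infty$, and it halts if $y_n=u_n$, in which case $u_n$ is a solution by (2.1). We omit both provisions, so every infinite sequence generated in [11] is covered.

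If $E_n>0$, then $D_n>0$. Hence rule (3.1) ensures that

$$\lambda_n>0\quad\text{and}\quad\lambda_nE_n\le\mu_nD_n. \tag{3.3}$$

The next lemma uses no other information about $\lambda_n$ and $\mu_n$.

**Lemma 3.1.** *Assume (C1), let $M$ be pseudomonotone, and let (3.3) hold at each iteration. Then every $\mathcal C_n$ is closed and convex and contains $\mathrm{VI}(\mathcal C,M)$. In particular, Step 4 is well defined.*

*Proof.* The terms $\|p\|^2$ in (3.2) cancel, so (3.2) defines a closed convex set. By induction, it suffices to verify (3.2) for $p\in\mathrm{VI}(\mathcal C,M)$. Put $a=u_n-y_n$ and $b=z_n-y_n$.

By (2.1), $p\in\mathcal C\subset\mathcal T_n$, and by pseudomonotonicity, $\langle My_n,p-y_n\rangle\le0$. Applying (2.1) to $z_n$ therefore gives

$$\langle u_n-z_n,p-z_n\rangle\le\lambda_n\langle My_n,p-z_n\rangle\le-\lambda_n\langle My_n,b\rangle.$$

The inclusion $z_n\in\mathcal T_n$ reads $0\le\lambda_n\langle Mu_n,b\rangle-\langle a,b\rangle/\beta$. Add these two inequalities, and use (3.3) and $2|\langle a,b\rangle|\le D_n$, to get

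$$\begin{aligned}\|z_n-p\|^2-\|u_n-p\|^2&=2\langle u_n-z_n,p-z_n\rangle-\|a-b\|^2\\&\le\lambda_nE_n-D_n+2\Big(1-\frac1\beta\Big)\langle a,b\rangle\le(\mu_n-\kappa)D_n.\qquad\square\end{aligned}$$

The following theorem contains [11, Theorem 3.4].

**Theorem 3.2.** *Under (C1) and (C2), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to $P_{\mathrm{VI}(\mathcal C,M)}(x_0)$, the unique solution nearest to $x_0$.*

*Proof.* (i) By Lemmas 3.1 and 2.1, $x_n\to q$, where $q$ is the unique point of $\bigcap_n\mathcal C_n$ nearest to $x_0$. Since $\{\theta_n\}$ is bounded, also $u_n\to q$. As $\mathrm{VI}(\mathcal C,M)\subset\bigcap_n\mathcal C_n$, it remains only to show that $q\in\mathrm{VI}(\mathcal C,M)$.

(ii) We have $E_n\le2L\|u_n-y_n\|\|z_n-y_n\|\le LD_n$. Thus $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$, and so $\inf_n\lambda_n>0$.

(iii) Since $\inf_n\lambda_n>0$, we have $\liminf_n\mu_n\le\mu$, for otherwise $\lambda_n$ would decay geometrically. Hence $\kappa-\mu_n\ge c:=(\kappa-\mu)/2>0$ for infinitely many $n$. For these $n$, the inclusion $q\in\mathcal C_{n+1}$ gives

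$$c\|u_n-y_n\|^2\le(\kappa-\mu_n)D_n\le\|u_n-q\|^2\to0.$$

Along these indices, $y_n\to q$ and $(u_n-y_n)/(\beta\lambda_n)\to0$. By Lemma 2.2, $q\in\mathrm{VI}(\mathcal C,M)$. □

This completes the proof of the main theorem. We turn to the second algorithm, for which (C2) is replaced by a weaker condition.

- **(C3)** The mapping $M$ is pseudomonotone and continuous on $\mathcal H$.

Given $u\in\mathcal H$ and $t>0$, let $y$ and $z$ be the points produced by Step 2 with $(u,t)$ in place of $(u_n,\lambda_n)$. We say that $t$ is *accepted at $u$* if

$$2t\langle Mu-My,z-y\rangle\le\mu\big(\|u-y\|^2+\|z-y\|^2\big), \tag{3.4}$$

and *rejected at $u$* otherwise. This is the test (3.11) of [11].

---

**Algorithm 3.2** (Armijo-type step sizes [11])

**Initialization:** Choose $x_0,x_1\in\mathcal H$, $\delta>0$ and $\ell\in(0,1)$. Put $\mathcal C_1=\mathcal H$.

**Iteration:** Perform Steps 1, 2 and 4 of Algorithm 3.1 with $\mu_n=\mu$, taking as $\lambda_n$ the first of $\delta,\delta\ell,\delta\ell^2,\dots$ that is accepted at $u_n$.

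---

Examining the last rejected step is a classical device in line search analysis; see, e.g., Tseng [12]. Here one lemma handles both the termination of the search and the case of vanishing step sizes.

**Lemma 3.3.** *Let $M$ be continuous. If $v_k\to v$, $0<t_k\to0$ and $t_k$ is rejected at $v_k$ for every $k$, then $v\in\mathrm{VI}(\mathcal C,M)$.*

*Proof.* Put $w_k=P_{\mathcal C}(v_k-\beta t_kMv_k)$, so that $w_k\to P_{\mathcal C}(v)$. The right side of (3.4) is at least $2\mu\|u-y\|\|z-y\|$. Hence rejection and the Cauchy–Schwarz inequality give

$$\mu\|v_k-w_k\|<t_k\|Mv_k-Mw_k\|. \tag{3.5}$$

The sequence $\{Mv_k-Mw_k\}$ converges and $t_k\to0$, so (3.5) forces $w_k\to v$. Then $Mv_k-Mw_k\to0$, and (3.5) now gives $(v_k-w_k)/t_k\to0$. Apply Lemma 2.2 with $s_k=\beta t_k$. □

The following theorem contains [11, Theorem 3.7].

**Theorem 3.4.** *Under (C1) and (C3), Algorithm 3.2 is well defined and its sequence $\{x_n\}$ converges in norm to $P_{\mathrm{VI}(\mathcal C,M)}(x_0)$.*

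*Proof.* If every $\delta\ell^m$ were rejected at some $u$, then $u$ would be a solution by Lemma 3.3. But at a solution $y=u$ by (2.1), so every step is accepted. Thus the search terminates, and (3.3) holds with $\mu_n=\mu$.

As in part (i) of the proof of Theorem 3.2, $x_n$ and $u_n$ converge to a point $q$, and it suffices to show that $q$ is a solution. If $\inf_n\lambda_n>0$, part (iii) applies, its first assertion being trivial because $\mu_n=\mu$. Otherwise $\lambda_n\to0$ along a subsequence on which $\lambda_n<\delta$. For these $n$ the step $\lambda_n/\ell$ is rejected at $u_n$, and Lemma 3.3 gives $q\in\mathrm{VI}(\mathcal C,M)$. □

The same lemma removes Lipschitz continuity from the main theorem if the summability condition of [11] is kept. The idea of using the indices at which the step size decreases appears in [15, Lemma 4.3].

**Corollary 3.5.** *Assume (C1), (C3) and $\sum_n\xi_n<\infty$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to $P_{\mathrm{VI}(\mathcal C,M)}(x_0)$.*

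*Proof.* In the proof of Theorem 3.2, Lipschitz continuity was needed only in part (ii). So $u_n\to q$, and only the case $\inf_n\lambda_n=0$ remains. The positive sequence $\lambda_n+\sum_{j\ge n}\xi_j$ is nonincreasing, so $\{\lambda_n\}$ converges, and its limit must be $0$. Hence $\lambda_{n+1}<\lambda_n$ for infinitely many $n$. For these $n$, (3.1) gives $E_n>0$ and $\mu D_n/E_n<\lambda_n$, so $\lambda_n$ is rejected at $u_n$. Lemma 3.3 gives $q\in\mathrm{VI}(\mathcal C,M)$. □

**Remark 3.6.** The results on which the proof of [11, Theorem 3.4] relies have not been moved elsewhere in the argument. The proof of Theorem 3.2 needs no counterpart of the weak cluster point lemma [10], the weak-to-strong lemma [7], or the convergence of the step sizes [6]. It also needs no boundedness or limit statement about $\{z_n\}$. Pseudomonotonicity is used once, in Lemma 3.1, and plays no part in identifying the limit.

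## 4. A fundamental example

**Example 4.1.** Let $\mathcal H$ have an orthonormal basis $\{e_k\}_{k\ge1}$, let $\mathcal C=\{x:\|x\|\le2\}$, and consider

$$M_1x=\frac{x}{\max\{1,\|x\|\}},\qquad M_2x=\|x\|\,x.$$

Both mappings have the form $g(\|x\|)x$. Both are monotone, hence pseudomonotone, since $M_1$ is the projection onto the unit ball and $M_2$ is the gradient of the convex function $\|x\|^3/3$. Both vanish at $0$, so (C1) holds.

Neither mapping is sequentially weakly continuous on $\mathcal C$. Indeed, $e_1+e_k$ converges weakly to $e_1$, while its image converges weakly to $g(\sqrt2)e_1\ne g(1)e_1$. Thus the theorems of [11] apply to neither.

The mapping $M_1$ is $1$-Lipschitz, so Theorem 3.2 applies to it. The mapping $M_2$ is not even uniformly continuous on $\mathcal H$, because $\|M_2((k+1/k)e_1)-M_2(ke_1)\|>2$ for all $k$. It is continuous, so Theorem 3.4 applies to it, as does Corollary 3.5 when $\sum_n\xi_n<\infty$.

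## 5. Conclusions

We proved both convergence theorems of Tan and Cho from elementary properties of the metric projection. The shrinking sets contain all solutions, their nesting makes the iterates converge, and the inequality defining them, evaluated at the limit, shows that the limit is a solution when the step sizes stay away from zero. One further lemma covers vanishing step sizes. As a by-product, with the parameters of [11], both algorithms converge strongly for every continuous pseudomonotone operator on $\mathcal H$ for which (VIP) has a solution.

## References

[1] G. Cai, Q. L. Dong and Y. Peng, *Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators*, J. Optim. Theory Appl. **188** (2021), 447–472.

[2] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

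[3] B. V. Dinh, T. T. H. Thanh, B. T. Tuyen and J. S. Chen, *The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces*, Optim. Lett. (2026), doi:10.1007/s11590-026-02328-3.

[4] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[5] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Èkonom. i Mat. Metody **12** (1976), 747–756.

[6] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[7] C. Martinez-Yanes and H. K. Xu, *Strong convergence of the CQ method for fixed point iteration processes*, Nonlinear Anal. **64** (2006), 2400–2411.

[8] X. Qin, Y. J. Cho and S. M. Kang, *Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces*, J. Comput. Appl. Math. **225** (2009), 20–30.

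[9] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[10] B. Tan and S. Y. Cho, *Inertial extragradient methods for solving pseudomonotone variational inequalities with non-Lipschitz mappings and their optimization applications*, Appl. Set-Valued Anal. Optim. **3** (2021), 165–192.

[11] B. Tan and S. Y. Cho, *Two new projection algorithms for variational inequalities in Hilbert spaces*, J. Nonlinear Convex Anal. **23** (2022), 2523–2534.

[12] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[13] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory **40** (1984), 301–309.

[14] P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl. **176** (2018), 399–409.

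[15] M. Wang, H. Liu and J. Yang, *Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators*, preprint (2025), arXiv:2506.07349.
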